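# Best near-interpolation by curves: a short proof of the optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best near-interpolant minimizes $\int_0^1|f^{(m)}|^2$ over the curves whose derivatives of order less than $m$ lie within given positive tolerances of given data at given sites. Under Slater's condition, Kersey characterized these minimizers for fixed sites, and found a necessary orthogonality condition for local minimizers when the sites are free. We give a short, self-contained proof of both results, for every order and dimension, with repeated sites and infinite tolerances allowed. The orthogonality condition is obtained by translating a cut-off piece of the curve to the right and to the left, and subtracting the two energies.

## 1. Introduction

Near-interpolation asks for a curve of least energy that passes close to a list of data, in the order in which they are listed. The parameter values at which it does so may be prescribed, or they may be part of the optimization. The optimality conditions for both problems are due to Kersey [K99]. The purpose of this paper is to prove them more simply.

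Fix integers $m,d\ge1$ and $n\ge2$. Let $X$ be the Sobolev space of curves $f:[0,1]\to\mathbb R^d$ with $f^{(m-1)}$ absolutely continuous and $f^{(m)}\in L_2$. Put

$$a(f,g):=\int_0^1 f^{(m)}\cdot g^{(m)},\qquad J(f):=a(f,f).$$

A sequence of **data sites** is an element of

$$\Delta_n^-:=\{t\in\mathbb R^n:0=t_1\le t_2\le\cdots\le t_n=1\},$$

and its **data map** is

$$\Lambda_tf:=(\lambda_{ij}f:=f^{(j-1)}(t_i)\;:\;i=1{:}n,\ j=1{:}m).$$

Given **data** $z_{ij}\in\mathbb R^d$ and **tolerances** $0<\varepsilon_{ij}\le\infty$, the curve $f$ is a **near-interpolant** at $t$ if $|\lambda_{ij}f-z_{ij}|\le\varepsilon_{ij}$ for all $i,j$. The two problems are

$$\underset{f\in X}{\text{minimize}}\ \{J(f): f\text{ is a near-interpolant at }t\}\tag{A}$$

for fixed $t\in\Delta_n^-$, and

$$\underset{f\in X,\ t\in\Delta_n^-}{\text{minimize}}\ \{J(f): f\text{ is a near-interpolant at }t\}.\tag{B}$$

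Assume that some curve meets all the constraints strictly at $t$ (Slater's condition). Then the solutions to (A) are the near-interpolating splines whose derivatives jump by signed, weighted residuals, the weights being nonnegative and zero at inactive constraints (Theorems 3.2 and 4.4). A local solution to (B) satisfies, in addition, an orthogonality condition at each interior site (Theorem 5.3). These are Theorems 4.2, 5.8 and 7.9 of [K99], and the last, which includes the necessity part of the other two, is our main goal. We do not discuss existence.

The proof in [K99] takes the multipliers from a Kuhn–Tucker theorem in Banach spaces. It then identifies the spline by means of adjoints, reproducing kernels, a dimension count and integration by parts. For (B), it differentiates the piecewise Hermite interpolant with respect to a breakpoint, applies Leibniz' rule with moving limits, and integrates by parts again. None of these steps is needed here. We use a nearest point in a polytope, Taylor's formula, and the translation invariance of the integral. The main simplification is identity (5.2), an exact formula for the difference in energy between two opposite translations. It treats all derivatives alike, and it explains why the orthogonality condition contains the average of the two one-sided $m$th derivatives: that average is the limit of a symmetric difference quotient.

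Kersey's conditions also appear in [K03a]. They are related to smoothing splines by a saddle point theorem in [K03b], and extended to more general constraint sets in [K03c]. I know these three papers only from their abstracts, so the comparison above is with [K99]. Another route goes through optimal control, where the condition at a free site is the continuity of the Hamiltonian, a form of the Weierstrass–Erdmann corner condition; see [BH75], [DK08] and [B23]. For fixed sites and equality constraints, [WZXG22] derives the spline conditions in this way. That route rests on a maximum principle, which we do not need.

Several ingredients below are borrowed. Moving coincident sites together while keeping the Hermite data fixed is Kersey's idea. The argument of Section 3 is the standard nearest-point proof of the multiplier rule of John [J48]; see [BFS07] for another elementary proof. Section 4 is the classical Peano kernel argument. Translations localized by a cutoff are familiar from elliptic regularity theory, for instance [S98]. What I have not seen before is their use, through (5.2), to obtain the condition for free sites.

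## 2. Additional notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the usual inner product and norm of the Hilbert space $X$. The form $a$ and the maps $\lambda_{ij}$ are continuous on $X$. A local solution to (A) or (B) is understood in the topology of $X$ or of $X\times\Delta_n^-$, respectively. Polynomials of **order** $m$ are those of degree less than $m$.

Let $\eta$ be a near-interpolant at $t$. The pair $(i,j)$ is **active** if $|\lambda_{ij}\eta-z_{ij}|=\varepsilon_{ij}$, which never happens when $\varepsilon_{ij}=\infty$. Real weights $w=(w_{ij})$ are **admissible** for $\eta$ if they are nonnegative and vanish at every inactive pair. This is the usual complementary slackness condition.

Let $0=t'_1<\cdots<t'_{n'}=1$ be the distinct entries of $t$, and let $\lambda'_{ij}f:=f^{(j-1)}(t'_i)$. As in [K99], nonnegative weights and the data are merged at repeated sites by

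$$w'_{ij}:=\sum_{t_k=t'_i}w_{kj},\qquad w'_{ij}z'_{ij}:=\sum_{t_k=t'_i}w_{kj}z_{kj},$$

with $z'_{ij}:=0$ if $w'_{ij}=0$. The **weighted residuals** of $\eta$ are

$$\rho_{ij}:=\sum_{t_k=t'_i}w_{kj}(\lambda_{kj}\eta-z_{kj})=w'_{ij}(\lambda'_{ij}\eta-z'_{ij}).\tag{2.1}$$

Let $S_{2m,t'}$ be the space of curves in $X$ that are polynomials of order $2m$ on each interval $(t'_i,t'_{i+1})$. We write $\operatorname{jmp}_\tau f:=f(\tau^+)-f(\tau^-)$. For $\eta\in X$, the derivative $\eta^{(m)}$ is taken to be zero outside $[0,1]$, and this defines the jumps at the end sites in

$$\Psi_{t'}\eta:=\big((-1)^{m+j-1}\operatorname{jmp}_{t'_i}\eta^{(2m-j)}\;:\;i=1{:}n',\ j=1{:}m\big),\qquad \eta\in S_{2m,t'}.$$

At an interior site of such a spline we also put

$$\lambda'_{i,m+1}\eta:=\tfrac12\big(\eta^{(m)}(t_i'^{\,+})+\eta^{(m)}(t_i'^{\,-})\big).$$

## 3. A weak form of the optimality condition for (A)

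**Condition 3.1** (Slater). *Some $f\in X$ satisfies $|\lambda_{ij}f-z_{ij}|<\varepsilon_{ij}$ for all $i,j$.*

When the sites are distinct, a Hermite interpolant to $z$ shows that this condition holds.

**Theorem 3.2.** *Let $t\in\Delta_n^-$ satisfy Condition 3.1, and let $\eta$ be a near-interpolant at $t$. If $\eta$ is a local solution to (A), then there are admissible weights $w$ such that*

$$a(\eta,g)+\sum_{i=1}^n\sum_{j=1}^m w_{ij}(\lambda_{ij}\eta-z_{ij})\cdot\lambda_{ij}g=0\qquad\text{for all }g\in X.\tag{3.3}$$

*Conversely, if (3.3) holds with admissible weights, then $\eta$ is a global solution to (A).*

**Proof:** Let $p$ range over the active pairs and one further index $0$. Put

$$q_0(f):=J(f)-J(\eta),\qquad q_p(f):=|\lambda_pf-z_p|^2-\varepsilon_p^2\quad(p\ne0).$$

Each of these functions vanishes at $\eta$. Expanding the squares gives

$$q_p(\eta+g)=2\langle e_p,g\rangle+Q_p(g),$$

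where $Q_0(g):=J(g)$ and $Q_p(g):=|\lambda_pg|^2$ for $p\neq0$, and where $e_0$ and $e_p$ are the Riesz representers of $g\mapsto a(\eta,g)$ and $g\mapsto(\lambda_p\eta-z_p)\cdot\lambda_pg$. Hence, for nonnegative numbers $c_p$,

$$\sum_p c_pe_p=0\quad\Longrightarrow\quad\sum_pc_pq_p(f)=\sum_pc_pQ_p(f-\eta)\ge0\quad\text{for all }f\in X.\tag{3.4}$$

Suppose that $\eta$ is a local solution. Let $e=\sum_p c_pe_p$, with $c_p\ge0$ and $\sum_p c_p=1$, be the point of least norm in the convex hull of the finitely many $e_p$. Then $\langle e_p-e,e\rangle\ge0$, and so

$$q_p(\eta-se)\le-2s\|e\|^2+s^2Q_p(e)\qquad\text{for all }p\text{ and all }s>0.$$

If $e\ne0$, the right sides are all negative for small $s>0$, and the inactive constraints still hold by continuity. Then $\eta-se$ is a near-interpolant with less energy than $\eta$, a contradiction. Thus $e=0$.

If $c_0$ were zero, the curve in Condition 3.1 would make $\sum_p c_pq_p(f)$ negative, contrary to (3.4). So we may put $w_p:=c_p/c_0$ at the active pairs and $w_{ij}:=0$ elsewhere. The equation $e=0$ is then (3.3).

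Conversely, (3.3) with admissible weights says that $e_0+\sum_{p\ne0}w_pe_p=0$. By (3.4), every near-interpolant $f$ satisfies $q_0(f)\ge-\sum_{p\ne0}w_pq_p(f)\ge0$. □

In operator notation, (3.3) is the equation $D^{m*}D^m\eta+\Lambda_t^*w(\Lambda_t\eta-z)=0$ of [K99, Theorem 4.2].

## 4. The spline form of the optimality condition for (A)

Both the spline property and the jump conditions can be read off from one formula for $\eta^{(m)}$. Below, $x_+^k$ equals $x^k$ for $x>0$ and is zero otherwise.

**Lemma 4.1.** *Let $t\in\Delta_n^-$ and $\eta\in X$, and let $\rho_{ij}\in\mathbb R^d$ be arbitrary. Then*

$$a(\eta,g)+\sum_{i=1}^{n'}\sum_{j=1}^m\rho_{ij}\cdot g^{(j-1)}(t'_i)=0\qquad\text{for all }g\in X\tag{4.2}$$

*if and only if $\eta\in S_{2m,t'}$ and*

$$\operatorname{jmp}_{t'_i}\eta^{(2m-j)}=(-1)^{m+j}\rho_{ij}\qquad(i=1{:}n',\ j=1{:}m).\tag{4.3}$$

**Proof:** For $y\in L_2(\mathbb R,\mathbb R^d)$ of compact support, let $g$ be its $m$-fold integral from $-\infty$. Thus $g^{(m)}=y$ and

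$$g^{(j-1)}(x)=\int_{\mathbb R}\frac{(x-s)_+^{m-j}}{(m-j)!}\,y(s)\,ds\qquad(j=1{:}m).$$

The restrictions of these $g$ to $[0,1]$ make up all of $X$. Indeed, any curve in $X$ has a compactly supported Sobolev extension to $\mathbb R$, and Taylor's formula applies to that extension. For such $g$, the left side of (4.2) equals $\int_{\mathbb R}R\cdot y$, where

$$R(s):=\eta^{(m)}(s)+\sum_{i=1}^{n'}\sum_{j=1}^m\rho_{ij}\,\frac{(t'_i-s)_+^{m-j}}{(m-j)!}.$$

So (4.2) holds exactly when $R=0$ almost everywhere on $\mathbb R$, and this forces $\eta\in S_{2m,t'}$.

For any $\eta\in S_{2m,t'}$, the function $R$ is piecewise polynomial of order $m$, with breakpoints $t'$, and is zero on $(1,\infty)$. It therefore vanishes exactly when all the jumps

$$\operatorname{jmp}_{t'_i}R^{(m-j)}=\operatorname{jmp}_{t'_i}\eta^{(2m-j)}-(-1)^{m-j}\rho_{ij}\qquad(i=1{:}n',\ j=1{:}m)$$

are zero. This is (4.3). □

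**Theorem 4.4.** *Let $t\in\Delta_n^-$ satisfy Condition 3.1, and let $\eta$ be a near-interpolant at $t$.*

*(i) The curve $\eta$ solves (A) if and only if $\eta\in S_{2m,t'}$ and, for some admissible weights $w$,*

$$(w'\Lambda_{t'}+\Psi_{t'})\,\eta=w'z',\tag{4.5}$$

*where $w'$ acts entry by entry.*

*(ii) If some polynomial of order $m$ is a near-interpolant at $t$, then $\eta$ solves (A) if and only if it is a polynomial of order $m$.*

**Proof:** With $\rho$ given by (2.1), equation (3.3) is (4.2), and (4.5) is (4.3). So (i) follows from Theorem 3.2 and Lemma 4.1. In (ii), the minimum of $J$ is zero, and $J(\eta)=0$ means that $\eta^{(m)}=0$. □

## 5. The orthogonality condition for (B)

We now move one interior site and carry a piece of the curve along with it. Fix $i\in\{2,\dots,n'-1\}$ and put $\tau:=t'_i$. Let $t^h$ be the sequence obtained from $t$ by adding $h$ to every entry that equals $\tau$.

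**Proposition 5.1.** *Let $\eta\in S_{2m,t'}$ satisfy (4.2) for some vectors $\rho_{ij}$. Then there are $\delta>0$ and curves $f_h\in X$, $|h|<\delta$, with $f_0=\eta$, that have the following properties.*

*(i) $t^h\in\Delta_n^-$ and $\Lambda_{t^h}f_h=\Lambda_t\eta$, and $f_h\to\eta$ in $X$ as $h\to0$.*

*(ii) The function $F(h):=J(f_h)$ is differentiable.*

*(iii) For $|h|<\delta$,*

$$F(h)-F(-h)=2\sum_{j=1}^m\rho_{ij}\cdot\big(\eta^{(j-1)}(\tau+h)-\eta^{(j-1)}(\tau-h)\big).\tag{5.2}$$

**Proof:** Choose $\delta>0$ so that $I:=[\tau-3\delta,\tau+3\delta]$ lies in $(t'_{i-1},t'_{i+1})$. Choose a smooth function $\chi$ that equals $1$ on $[\tau-\delta,\tau+\delta]$ and vanishes outside $[\tau-2\delta,\tau+2\delta]$. Put

$$u:=\chi\eta,\qquad v:=\eta-u,\qquad u_h:=u(\cdot-h),\qquad f_h:=v+u_h,$$

where $u$ is extended by zero to $\mathbb R$. For $|h|<\delta$, the curve $u_h$ is supported in $I$.

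(i) The choice of $\delta$ gives $t^h\in\Delta_n^-$. Near $\tau+h$ we have $f_h=\eta(\cdot-h)$, and near every other site we have $f_h=\eta$. Hence $\Lambda_{t^h}f_h=\Lambda_t\eta$. The convergence follows from the continuity of translation in $L_2$.

(ii) Since $J(u_h)=J(u)$,

$$F(h)=J(v)+J(u)+2a(v,u_h),\qquad a(v,u_h)=\int_{\tau-2\delta}^{\tau+2\delta}v^{(m)}(s+h)\cdot u^{(m)}(s)\,ds.$$

The curve $v$ is smooth on $(t'_{i-1},t'_{i+1})$, because it vanishes near $\tau$, the only breakpoint of $\eta$ in that interval. So the integral is differentiable in $h$.

(iii) Translation invariance gives $a(u,u_h)=a(u_{-h},u)$. Together with $\eta=u+v$, this yields

$$F(h)-F(-h)=2a(v,\,u_h-u_{-h})=2a(\eta,\,u_h-u_{-h}).$$

Apply (4.2) to $g:=u_h-u_{-h}$. This curve vanishes near every site other than $\tau$, and

$$g^{(j-1)}(\tau)=\eta^{(j-1)}(\tau-h)-\eta^{(j-1)}(\tau+h).$$

The result is (5.2). □

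**Theorem 5.3.** *Let $(\eta,t)$ be a local solution to (B), and let $t$ satisfy Condition 3.1. Then $\eta\in S_{2m,t'}$, and (4.5) holds for some admissible weights $w$. For every such $w$,*

$$\sum_{j=1}^m w'_{ij}(\lambda'_{ij}\eta-z'_{ij})\cdot\lambda'_{i,j+1}\eta=0\qquad(i=2{:}n'-1).\tag{5.4}$$

**Proof:** The curve $\eta$ is a local solution to (A) at $t$. So the first assertion follows from Theorem 3.2 and Lemma 4.1.

Let $w$ be any admissible weights satisfying (4.5). By Lemma 4.1, equation (4.2) holds for the residuals (2.1), so Proposition 5.1 applies. By its part (i), the pairs $(f_h,t^h)$ are feasible for (B) and tend to $(\eta,t)$. Thus $F$ has a local minimum at $0$, and $F'(0)=0$ by part (ii). Dividing (5.2) by $2h$ and letting $h\downarrow0$, we obtain

$$0=F'(0)=\sum_{j=1}^m\rho_{ij}\cdot\big(\eta^{(j)}(\tau^+)+\eta^{(j)}(\tau^-)\big)=2\sum_{j=1}^m\rho_{ij}\cdot\lambda'_{i,j+1}\eta.$$

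By (2.1), this is (5.4). □

Theorem 7.9 of [K99] also assumes that no polynomial of order $m$ is a near-interpolant at $t$. The proof above does not use that assumption.

The proof also applies if "local" is understood among splines, parametrized by their Hermite data and sites as in [K99, Section 7]. To see this, note that we compare $(\eta,t)$ only with pairs $(f,\tilde t)$ for which $\tilde t$ has the multiplicities of $t$ and $(\Lambda_{\tilde t}f,\tilde t)$ is close to $(\Lambda_t\eta,t)$. Let $\sigma\in S_{2m,\tilde t'}$ be the piecewise Hermite interpolant with $\Lambda_{\tilde t}\sigma=\Lambda_{\tilde t}f$. Lemma 4.1 gives $a(\sigma,f-\sigma)=0$, so $J(\sigma)\le J(f)$. Thus each of our competitors can be replaced by a spline with the same data and no more energy.

## 6. An example

The following example shows that the average in $\lambda'_{i,m+1}$ cannot be replaced by either one-sided value.

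**Example 6.1.** Take $m=d=1$ and $n=3$, with data $z=(0,3,0)$ and all tolerances equal to $1$. A near-interpolant must rise by at least $1$ and then fall by at least $1$, so

$$J(f)\ge\Big(\int_0^1|f'|\Big)^2\ge4.$$

Equality holds for $\eta(s)=2-|2s-1|$ and $t=(0,\tfrac12,1)$, so this pair solves (B). The jumps of $\eta'$ are $(2,-4,2)$, and the differences $\eta(t_i)-z_{i1}$ are $(1,-1,1)$. Hence (4.5) forces $w=(2,4,2)$, and the weighted residual at the middle site is $-4$. Its products with the one-sided slopes $2$ and $-2$ are both nonzero. Its product with their average is zero, as (5.4) requires.
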